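# Data Dependent Martingale Bounds Are Chained Aggregation Bounds, up to a Necessary Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data dependent bounds on the gap between the total risk and the total observed loss of sequential prediction algorithms with bounded losses. A bound must hold in expectation, on both sides, uniformly over a family of algorithms, and under every law of the data. For finite families and sample spaces, we characterize all such bounds up to a factor $O(\ln n)$ and an additive constant. They are the bounds that dominate, in expectation on a paired sample, a sum of log-partition functions over learning rates. For sums with random signs and bounds that depend on the inputs, the domination holds on every sample. The factor $\ln n$ cannot be improved. In particular, the best constant in the contraction inequality for sequential Rademacher complexity is of order $\ln n$.

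## 1 Introduction

Let $\{\mathcal A_\theta:\theta\in\Theta\}$ be learning algorithms that process examples $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, one at a time. In round $i$, algorithm $\theta$ has loss $\xi_i^\theta=L(\mathcal A_\theta(Z_1^{i-1};X_i),Y_i)\in[0,1]$. Write $\mathbf E_{Z_i}$ for the expectation over $Z_i$ given the past. The total risk exceeds the total observed loss by

$$D(\theta)=\sum_{i=1}^n\big(\mathbf E_{Z_i}\xi_i^\theta-\xi_i^\theta\big).\tag{1}$$

To select an algorithm by its observed loss, we need to control (1) for all $\theta$ at once. Call a real function $B(Z_1^n,\theta)$ *valid* if, for every law of $Z_1^n$ and each choice of sign,

$$\mathbf E\sup_\theta\big[\pm D(\theta)-B(Z_1^n,\theta)\big]\le0.\tag{2}$$

This covers probability inequalities. If $B\ge0$ bounds every $|D(\theta)|$ with probability $1-1/n$ under every law, then $B+1$ is valid.

Zhang [14] derived data dependent bounds for (1) from one exponential identity. For a family of algorithms, his bound involves the log-partition function of a prior on the family, at a learning rate chosen from the data. Other methods followed, based on sequential covers [11], majorizing measures [4], regret inequalities [6, 10] and discretization [9]. This raises a basic question. What are all the valid bounds, and can any of them be much better than what a prior on experts gives?

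For Gaussian and Bernoulli processes with a fixed index set, the corresponding question is answered up to constants by the theorems of Talagrand [13] and of Bednorz and Latała [2]. For martingales, bounds are known to be equivalent to regret inequalities [6, 10], but this does not describe them geometrically. The geometric converses that we know of [4, 11] concern constant, worst case bounds, and the general one in [11] loses a factor $\ln^{3/2}n$.

We answer the question up to a factor $\ln n$, and show that this factor is necessary. Section 2 proves a bound that adds up log-partition functions over learning rates. Section 3 shows that every valid bound dominates one of this form, up to $O(\ln n)$. The comparison is pointwise for sums with random signs and bounds that depend on the inputs (Theorem 2). For the general problem (2), on finite spaces, it holds in expectation (Theorem 3). Section 4 constructs a class for which the factor $\ln n$ is really lost (Theorem 4). Thus the majorizing measure theorem does not carry over to sequential complexity.

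Throughout, $n\ge2$, and $c,C$ denote positive universal constants.

## 2 A Chained Inequality for Expert Aggregation

We use two known facts. The first is Lemma 1 of [14], and follows by integrating out one round at a time.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_n$ be bounded and adapted to a filtration $(\mathcal F_i)$. Then*
$$\mathbf E\exp\Big(\sum_i\zeta_i-\sum_i\ln\mathbf E[e^{\zeta_i}\mid\mathcal F_{i-1}]\Big)=1.$$

The second is the variational formula, for bounded $h$:

$$-\ln\int e^{-h}\,d\pi=\min_\rho\Big[\int h\,d\rho+\mathrm{KL}(\rho\|\pi)\Big].\tag{3}$$

Let $\epsilon_1,\dots,\epsilon_n\in[-1,1]$ be martingale differences for $(\mathcal F_i)$. An *expert* is a predictable sequence $g\in[-1,1]^n$. A *prior* is a distribution on experts, fixed in advance. For a vector $a\in[-1,1]^n$ and a learning rate $\eta>0$, define

$$M(\eta,\pi;a)=-\ln\int\exp\Big(-\sum_{i=1}^n\min\{\eta^2(a_i-g_i)^2,1\}\Big)\,d\pi(g).$$

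This measures how well an aggregate of the experts predicts $a$ at resolution $1/\eta$, on the realized path. Let $\eta_j=2^j/n$ and $J=\lceil2\log_2n\rceil$. Given priors $\pi_0,\dots,\pi_J$, the *chained aggregation bound* is

$$\Gamma(a)=\sum_{j=0}^J\frac{M(\eta_j,\pi_j;a)}{\eta_j}.$$

**Theorem 1.** *For any priors and any $\eta=\eta_k\le1$ with $k\ge0$,*
$$\mathbf E\exp\Big(\frac\eta2\sup_{a\in[-1,1]^n}\big[\langle\epsilon,a\rangle-\eta\|a\|_2^2-17\,\Gamma(a)-1\big]\Big)\le1.$$
*In particular,*
$$\mathbf E\sup_{a\in[-1,1]^n}\big[\langle\epsilon,a\rangle-17\,\Gamma(a)\big]\le2.\tag{4}$$

*Proof.* Take experts $g^k,\dots,g^J$, and put $g^{k-1}=h^{k-1}=0$. For $j\ge k$, define $h^j$ by letting $h^j_i-h^{j-1}_i$ be $g^j_i-h^{j-1}_i$ clipped to $[-3/\eta_j,3/\eta_j]$. Then $h^j$ is predictable and depends only on $g^k,\dots,g^j$.

Fix $a$ and a coordinate $i$. Let $e_{ij}=\min\{\eta_j^2(a_i-g_i^j)^2,1\}$, so that $e_{i,k-1}=\eta^2a_i^2/4<1$. Let $j^*$ be the first $j$ with $e_{ij}=1$, or $J+1$ if there is none. For $k\le j<j^*$ we have $|g_i^j-g_i^{j-1}|\le3/\eta_j$. Hence $h^j_i=g^j_i$, and

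$$\tfrac12\eta_j(h^j_i-h^{j-1}_i)^2\le e_{ij}/\eta_j+2e_{i,j-1}/\eta_{j-1}.$$

If $j^*=J+1$, then $|a_i-h_i^J|\le1/\eta_J\le1/n$. Otherwise $|a_i-h_i^J|\le8/\eta_{j^*}$, and the terms $\frac12\eta_j(h^j_i-h^{j-1}_i)^2$ with $j\ge j^*$ add up to at most $9/\eta_{j^*}$. Summing over coordinates gives

$$\|a-h^J\|_1+\sum_{j=k}^J\frac{\eta_j}2\|h^j-h^{j-1}\|_2^2\le1+\eta\|a\|_2^2+17\sum_{j=k}^J\sum_i\frac{e_{ij}}{\eta_j}.\tag{5}$$

Now let

$$W_j=\int\exp\Big(\eta_j\langle\epsilon,h^j-h^{j-1}\rangle-\frac{\eta_j^2}2\|h^j-h^{j-1}\|_2^2\Big)\,d\pi_k\cdots d\pi_j.$$

These variables do not depend on $a$. By Lemma 1 and Hoeffding's lemma, $\mathbf EW_j\le1$.

Let $\rho_j$ attain the minimum in (3) for $M(\eta_j,\pi_j;a)$, and let $\rho$ be the product of the $\rho_j$. Applying (3) to $W_j$, we get

$$\int\langle\epsilon,h^j-h^{j-1}\rangle\,d\rho\le\int\frac{\eta_j}2\|h^j-h^{j-1}\|_2^2\,d\rho+\frac1{\eta_j}\Big(\sum_{l=k}^j\mathrm{KL}(\rho_l\|\pi_l)+\ln W_j\Big).$$

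Add these inequalities, and use $\langle\epsilon,a-h^J\rangle\le\|a-h^J\|_1$ and (5). Since $\sum_{j\ge l}1/\eta_j\le2/\eta_l$ and $M\ge0$,

$$\langle\epsilon,a\rangle\le1+\eta\|a\|_2^2+17\,\Gamma(a)+\sum_{j=k}^J\frac{\ln W_j}{\eta_j}.$$

The exponents $\eta/(2\eta_j)$ add up to at most one. Hölder's inequality therefore gives $\mathbf E\prod_jW_j^{\eta/(2\eta_j)}\le1$, which proves the first claim. For (4), take $k=0$ and apply Jensen's inequality. ∎

*Remark 1.* Chaining was combined with priors in [1], and carried out with measures on predictable sequences in [4]. Truncated distances are Talagrand's tool for Bernoulli processes [13]. The form of $\Gamma$ is modeled on the rate-distortion functionals used for fixed index sets in [7, 8].

## 3 Every Valid Bound Dominates an Aggregation Bound

We now prove the converse. In both cases below, the prior is constructed from the given bound, and its experts need not belong to the given family.

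### 3.1 Bounds that depend on the inputs

Suppose that $Y_i\in\{0,1\}$, and let $p_i$ be its mean given the past and $X_i$. For a prediction $\hat y$, the conditional risk minus the loss is $(p_i-Y_i)(L(\hat y,1)-L(\hat y,0))$. This is a bounded martingale difference times a predictable factor, and leads to the following setting.

Let $F=\{f_\theta\}$ be any nonempty family of functions from a countable set $\mathcal X$ to $[-1,1]$. Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. A *tree* is a sequence $x=(x_1,\dots,x_n)$ in which $x_i$ is a function of $\epsilon_1^{i-1}$. Following [6], call $B:\mathcal X^n\times\Theta\to\mathbb R$ *achievable* if every tree satisfies

$$\mathbf E\sup_\theta\Big[\sum_i\epsilon_if_\theta(x_i)-B(x,\theta)\Big]\le0.$$

Deterministic sequences show that such a $B$ is nonnegative. The least achievable constant is the (unnormalized) sequential Rademacher complexity $\mathfrak R_n(F)$. We write $f_\theta(x)$ for the vector $(f_\theta(x_i))_{i\le n}$.

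**Theorem 2.** *Let $B$ be achievable. There is a finitely supported prior $\pi$, on experts whose $i$-th value depends only on $x_1^i$, such that*
$$M(\eta,\pi;f_\theta(x))\le3\eta\,B(x,\theta)\qquad\text{for all }\eta>0,\ x\in\mathcal X^n,\ \theta\in\Theta.$$
*With all $\pi_j=\pi$, we thus have $\Gamma(f_\theta(x))\le3(J+1)B(x,\theta)$ for all $x$ and $\theta$.*

*Proof.* For $\sigma\in\{\pm1\}^n$, define

$$V_n(x_1^n,\sigma_1^n)=\sup_\theta\Big[\sum_i\sigma_if_\theta(x_i)-B(x,\theta)\Big],\qquad V_{i-1}=\sup_{x_i}\frac12\sum_{\sigma_i=\pm1}V_i.$$

These values are finite, and achievability says that $V_0\le0$. Let

$$g_i^\sigma(x_1^i)=\tfrac12\big[V_i(x_1^i,\sigma_1^{i-1},+1)-V_i(x_1^i,\sigma_1^{i-1},-1)\big].$$

Changing one sign changes $V_n$, and hence $V_i$, by at most $2$. So $|g_i^\sigma|\le1$. Also $V_i\le V_{i-1}+\sigma_ig_i^\sigma$. Writing $r_i=f_\theta(x_i)-g_i^\sigma$, we obtain

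$$\sum_i\sigma_ir_i\le B(x,\theta)\qquad\text{for all }x,\theta,\sigma.\tag{6}$$

Let $\pi$ be the law of $g^\sigma$ for uniform $\sigma$. Fix $x$ and $\theta$, and put $S=\sum_i\ln\cosh(\eta r_i)$. Since $r_i$ depends on $\sigma$ only through $\sigma_1^{i-1}$, Lemma 1 and (6) give

$$1=\mathbf E_\sigma\exp\Big(\eta\sum_i\sigma_ir_i-S\Big)\le e^{\eta B(x,\theta)}\,\mathbf E_\sigma e^{-S}.$$

Finally, $\min\{v^2,1\}\le3\ln\cosh v$. Hence $e^{-M}\ge\mathbf E_\sigma e^{-3S}\ge(\mathbf E_\sigma e^{-S})^3\ge e^{-3\eta B(x,\theta)}$. ∎

*Remark 2.* The backward induction leading to (6) is standard [5, 6, 10]. Experts obtained by running one algorithm on many label sequences appear in [3]. The additional step here is to apply Lemma 1 to the prior, which turns it into a lower bound on prior mass.

The quantity $\Gamma$ depends only on distances. Every achievable bound therefore inherits its stability properties.

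**Corollary 1.** *Let $B$ be achievable for $F$. Let $\phi_x:[-1,1]\to[-1,1]$ be $1$-Lipschitz for each $x\in\mathcal X$. Then $51(J+1)B+2$ is achievable for the family $x\mapsto\phi_x(f_\theta(x))$.*

*Proof.* Take the prior of Theorem 2, and replace each expert value $g_i$ by $\phi_{x_i}(g_i)$. The value of $M$ for the transformed family is at most its old value. Now apply (4). ∎

### 3.2 Bounds that depend on the whole sample

We return to (1) and (2), with arbitrary functions $\xi_i^\theta:\mathcal Z^i\to[0,1]$. Here $\mathcal Z$ and $\Theta$ are finite, but no constant depends on their sizes. The new difficulty is that $B$ sees the outcomes. We cannot feed in artificial signs as before without changing its value. Instead we keep the law of the sample fixed and vary the filtration.

**Lemma 2.** *Let $B$ be valid, and let $Z_1^n$ be adapted to a finite filtration $(\mathcal G_i)$. Then (2) also holds when $\mathbf E_{Z_i}$ is conditional on $\mathcal G_{i-1}$.*

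*Proof.* Draw the atom of $\mathcal G_0$ in advance. For each atom of $\mathcal G_{i-1}$ and each possible value of $Z_i$, also draw the next atom in advance, independently, from its conditional law. Given these draws, generate each $Z_i$ from its law on the current atom. This reproduces the original process. Given the draws, the current atom is a function of $Z_1^{i-1}$, so (2) applies. Average over the draws. ∎

A *paired process* is a sequence $(Z_i,Z_i')$ in which the law of each pair, given the earlier pairs, is unchanged by swapping its two entries. Put

$$\Delta_i^\theta=\xi_i^\theta(Z_1^{i-1},Z_i')-\xi_i^\theta(Z_1^{i-1},Z_i).$$

A *paired expert* is a sequence $g$ in which $g_i\in[-1,1]$ is a function of the first $i$ pairs that changes sign when the $i$-th pair is swapped. We define $M$ and $\Gamma$ as before, with priors on paired experts.

**Theorem 3.** *Let $\mathcal Z$ and $\Theta$ be finite.*

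*(a) Suppose that, for some priors, $\mathbf E\max_\theta[\Gamma(\Delta^\theta)-B(Z_1^n,\theta)]\le0$ for every paired process. Then $17B+2$ is valid.*

*(b) Suppose that $B$ is valid. Then, for some priors, $\mathbf E\max_\theta[\Gamma(\Delta^\theta)-68(J+1)B(Z_1^n,\theta)]\le0$ for every paired process.*

*Proof.* Order $\mathcal Z$. Let $\epsilon_i$ be $1$, $0$ or $-1$ according as $Z_i$ is above, equal to or below $Z_i'$. Let $\mathcal F_{i-1}$ be generated by the earlier pairs and the unordered $i$-th pair. Then the $\epsilon_i$ are martingale differences, and $\epsilon_ig_i$ is predictable for every paired expert $g$. With $a_i=\epsilon_i\Delta_i^\theta$, we have

$$\langle\epsilon,a\rangle=\sum_i\Delta_i^\theta,\qquad|a_i-\epsilon_ig_i|=|\Delta_i^\theta-g_i|.$$

For (a), start with any law of $Z_1^n$. Given the whole sample, draw the $Z_i'$ independently from the conditional laws of $Z_i$ given $Z_1^{i-1}$. This is a paired process, and $D(\theta)=\mathbf E[\sum_i\Delta_i^\theta\mid Z_1^n]$. The claim follows from Jensen's inequality and (4), applied to $\epsilon$ and to $-\epsilon$.

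For (b), fix $\eta$. Consider any joint law of a paired process and a random index $\theta$. We shall find a prior with

$$\mathbf E\,M(\eta,\pi;\Delta^\theta)\le68\eta\,\mathbf EB,\qquad\text{where }B=B(Z_1^n,\theta).\tag{7}$$

This suffices. The joint laws form a polytope, and the priors form a weakly compact convex set. The quantity $\mathbf E[M-68\eta B]$ is linear in the law, and convex and continuous in the prior. By the minimax theorem, one prior satisfies (7) for all joint laws, including those in which $\theta$ maximizes $M-68\eta B$. Divide by $\eta$ and sum over $\eta_0,\dots,\eta_J$.

*Step 1: the prior.* We generate auxiliary signs $\sigma_i$ that carry information about $\theta$ but have conditional mean zero, as in posterior matching [12]. Let $\mathcal H_i$ be generated by $\mathcal F_{i-1}$ and $\sigma_1^{i-1}$. Let $\mathrm{clip}$ denote clipping to $[-1,1]$. By continuity, there is an $\mathcal H_i$-measurable $y_i\in[-1,1]$ such that

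$$u_i=\mathrm{clip}\big(\eta(a_i-y_i)\big)\qquad\text{satisfies}\qquad\mathbf E[u_i\mid\mathcal H_i]=0.$$

If $Z_i=Z_i'$, then $y_i=u_i=0$. Given $\theta$, all $n$ pairs and $\sigma_1^{i-1}$, draw $\sigma_i\in\{\pm1\}$ with mean $u_i/4$. Then $\mathbf E[\sigma_i\mid\mathcal H_i]=0$.

Each fixed $\sigma$ defines a paired expert $g_i=\epsilon_iy_i$, where we set $y_i=0$ on histories of probability zero. Let $\pi$ correspond to uniform $\sigma$. Put $H=\mathbf E\sum_iu_i^2$. Let $\kappa$ be the expected divergence from uniform of the law of $\sigma$ given $\theta$ and the pairs. A sign with mean $v$ has divergence between $v^2/2$ and $v^2$ from a uniform sign. So $\kappa\le H/16$, and (3) gives

$$\mathbf E\,M(\eta,\pi;\Delta^\theta)\le H+\kappa\le\tfrac{17}{16}H.\tag{8}$$

*Step 2: few pairs become predictable.* Let $\beta_i=\mathbf E[\epsilon_i\mid\mathcal H_i]$. Given $\mathcal F_{i-1}$ alone, $\epsilon_i$ is either zero or uniform. The chain rule for mutual information gives

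$$\frac12\sum_i\mathbf E\beta_i^2\le\sum_iI(\epsilon_i;\sigma\mid\mathcal F_{i-1})\le\kappa\le\frac H{16}.$$

So the expected number of rounds with $|\beta_i|>1/2$ is at most $H/2$. Call round $i$ *good* if $|\beta_i|\le1/2$ and $Z_i\ne Z_i'$. This event is $\mathcal H_i$-measurable. Since $u_i^2\le1$ and $u_i^2\le\eta u_i(a_i-y_i)$,

$$H\le2\,\mathbf E\sum_{i\text{ good}}u_i^2\le2\eta\,\mathbf E\sum_{i\text{ good}}u_ia_i=8\eta\,\mathbf E\sum_{i\text{ good}}\sigma_ia_i.\tag{9}$$

*Step 3: use of validity.* On good rounds, let

$$\lambda_i^\pm=\tfrac12(1-\beta_i\epsilon_i)\pm\tfrac14\sigma_i\epsilon_i\in[0,1].$$

On the other rounds, let $\lambda_i^\pm=0$. In either case $\mathbf E[\lambda_i^\pm\epsilon_i\mid\mathcal H_i]=0$.

Fix one of the two signs. Given all variables defined so far, toss independent coins with success probabilities $\lambda_i^\pm$. Let $\mathcal G_{i-1}$ reveal $\mathcal H_i$ and the first $i$ coins, and also $Z_i$ if the $i$-th coin fails. Let $\mathcal G_n$ reveal everything. Given $\mathcal H_i$, the first $i-1$ coins are independent of the remaining variables.

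If the $i$-th coin succeeds, then $Z_i$ is uniform on its pair given $\mathcal G_{i-1}$, because $\mathbf E[\lambda_i^\pm\epsilon_i\mid\mathcal H_i]=0$. The $i$-th term of (1) is then $\Delta_i^\theta/2$. If the coin fails, that term is zero. Lemma 2 therefore gives

$$\Big|\mathbf E\sum_i\lambda_i^\pm\Delta_i^\theta\Big|\le2\,\mathbf EB.$$

On good rounds, $(\lambda_i^+-\lambda_i^-)\Delta_i^\theta=\sigma_ia_i/2$. Hence the last expectation in (9) is at most $8\,\mathbf EB$. So $H\le64\eta\,\mathbf EB$, and (8) gives (7). ∎

## 4 Necessity of the Logarithm

At a single learning rate, the arguments above lose only a constant. For a fixed index set, the gains from different learning rates can be collected simultaneously [2, 13]. We show that this fails for martingales.

**Theorem 4.** *For every sufficiently large $n$, there are a finite class $F$ of $[-1,1]$-valued functions on a finite set, and a $1$-Lipschitz function $\phi:\mathbb R\to[-1,1]$, such that*
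$$\mathfrak R_n(\phi\circ F)\ge c\ln n\cdot\mathfrak R_n(F)>0.$$

The idea is to let the fine digits of a function encode its later coarse digits, masked by a key. A tree must reveal the key before it reaches the later points. If the fine digits agree well with the signs, the coarse digits can then be decoded in advance, and nothing more is gained from them. The map $\phi$ removes the encoding.

### 4.1 The construction

Set

$$K=\lfloor(\log_2n)/16\rfloor,\qquad T=K^2,\qquad m_j=2^{K+14j},\qquad\delta_j=2^{-7j}.$$

Thus $\delta_j\sqrt{m_j}=\sqrt{m_0}$. For large $n$ we have $Tm_K\le n$, and $m_0$ exceeds any fixed power of $K$.

A *cell* is a pair $(b,j)$, with *block* $b\in\{1,\dots,T\}$ and *scale* $j\in\{1,\dots,K\}$. Its *cone* consists of the cells $(b',j')$ with

$$j'<j\qquad\text{and}\qquad b<b'\le b+2^{j-j'}.$$

A cone contains the cone of each of its cells, since $2^l+2^{l'}\le2^{l+l'}$ for $l,l'\ge1$.

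An index $\theta$ assigns two *keys* $k^1_{b,j},k^2_{b,j}\in\mathbb F_2^{m_j}$ to every cell. The *message* $v_{b,j}$ lists all keys in the cone of $(b,j)$. For $u\ge1$, its *$u$-tail* is the part in blocks $\ge b+u$. The number of bits in the $u$-tail is at most

$$\sum_{l\ge1:\,2^l\ge u}2\cdot2^l\cdot2^{-14l}m_j\le3u^{-13}m_j.\tag{10}$$

Choose a linear map $A_{b,j}$ from messages to $\mathbb F_2^{m_j}$ with the following property. For every $u\le T$ and every nonzero message $v$ supported on the $u$-tail,

$$\Big|\sum_p(-1)^{(A_{b,j}v)_p}\Big|\le3u^{-6}m_j.\tag{11}$$

Such a map exists. By Hoeffding's inequality and (10), a uniformly random linear map fails with probability at most $\sum_{u\le T}2e^{-2m_ju^{-12}}<1$.

Each cell has two *words*,

$$w^s_{b,j}=(-1)^{k^s_{b,j}+A_{b,j}v_{b,j}}\in\{\pm1\}^{m_j},\qquad s=1,2.$$

A point $x$ consists of a block $b$, a position $p\in\{0,\dots,m_K-1\}$, and an *address*. The address assigns values to all keys in blocks before $b$. If it disagrees with $\theta$, set $f_\theta(x)=0$. Otherwise, reading $p$ modulo $m_j$, set

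$$f_\theta(x)=\sum_{j=1}^K\delta_j\big(2w^1_{b,j}(p)+w^2_{b,j}(p)\big).$$

The nonzero values have the form $\sum_j\delta_jd_j$, with digits $d_j\in\{\pm1,\pm3\}$. Let $\phi$ send such a value to $\frac12\sum_j\delta_j(|d_j|-2)$, and let $\phi(0)=0$.

Two values whose digits first differ at $j$ are at least $(2-6/127)\delta_j$ apart, while their images are at most $(128/127)\delta_j$ apart. Each nonzero value has modulus at least $(124/127)\delta_1$, and its image has modulus at most $(64/127)\delta_1$. So $\phi$ extends to a $1$-Lipschitz function from $\mathbb R$ to $[-1,1]$.

**Lemma 3.** $\mathfrak R_n(\phi\circ F)\ge cK\sqrt{m_0nT}$.

*Proof.* We have $|2w^1+w^2|-2=w^1w^2$, and the message cancels in this product. At a point whose address agrees with $\theta$,

$$\phi(f_\theta(x))=\frac12\sum_j\delta_j(-1)^{k^1_{b,j}(p)+k^2_{b,j}(p)}.$$

Visit the blocks in order. In each block spend $\ell=m_K\lfloor n/(Tm_K)\rfloor\ge n/(2T)$ rounds, using all positions equally often. After the block, choose its keys so that each sign in the last display matches the sum of the $\epsilon_i$ over its residue class. Use these keys in all later addresses.

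By Khintchine's inequality, the expected gain in one block is at least

$$\frac12\sum_j\delta_jm_j\sqrt{\frac{\ell}{2m_j}}=\frac K2\sqrt{\frac{m_0\ell}2}.$$

After the last block $\theta$ is determined, so any remaining rounds contribute zero in expectation. ∎

### 4.2 The complexity of the class

Fix a tree. For given signs and a given $\theta$, call a round *active* if its address agrees with $\theta$. Let $n_b$ be the number of active rounds in block $b$, so that $\sum_bn_b\le n$. Let $\tau_b$ be the first active round in a block $\ge b$, or $n+1$ if there is none. The point in round $\tau_b$ displays all keys of $\theta$ in blocks before $b$.

Let $w$ be a word of cell $(b,j)$. Its *gain* $G(w)$ is the sum of $\epsilon_iw(p_i)$ over the active rounds of block $b$.

For $1\le u\le T+1-b$, keep the keys in blocks before $b+u$ at their true values. Every possible $u$-tail then gives a candidate for $w$. The *$u$-score* of a vector $z\in\mathbb R^{m_j}$ is the sum of $\epsilon_iz(p_i)$ over the active rounds of block $b$ before $\tau_{b+u}$. Rank the tails by the $u$-scores of their candidates, highest first, breaking ties in a fixed order.

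The *delay* $u(w)$ is the least $u$ for which the true tail has rank at most $n$. It exists because there is only one tail when $u=T+1-b$. A word in block $b$ is *exposed* if its cell lies in the cone of a cell $(b',j')$ that has a word of delay at most $b-b'$.

**Lemma 4.** *With probability at least $1-1/n$, the following holds for every $\theta$ and every word $w$ of every cell $(b,j)$:*
$$G(w)\le C\sqrt{n_b}\Big(\sqrt{m_0}+\mathbf 1\{w\text{ is not exposed}\}\,\frac{\sqrt{m_j}}{u(w)}\Big).$$

*Proof.* We bound each gain by $\langle\epsilon,g\rangle$, where $g\in\{-1,0,1\}^n$ is predictable, vanishes outside the active rounds of block $b$, and has a short description.

Every description contains the following *advice*: the times $\tau_1,\dots,\tau_T$, the delay of every word, and the rank of its true tail at that delay. There are $e^{O(KT\ln n)}\le e^{m_0}$ possibilities. Given the advice, it is predictable whether a round is active. Indeed, no round of block $b$ before $\tau_b$ is active, and from $\tau_b$ on the correct address is known.

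Suppose that $w$ is exposed by a word of cell $(b',j')$ with delay $u'$. We may assume $n_b>0$. In round $\tau_{b'+u'}\le\tau_b$, the displayed address and the earlier points and signs determine the ranking for that word. The advice then identifies its tail, and so all keys in the cone of $(b',j')$. This cone contains $(b,j)$ and the cone of $(b,j)$. Thus $w$ is known by round $\tau_b$, and the advice alone describes a $g$ with $\langle\epsilon,g\rangle=G(w)$.

For an arbitrary word of delay $u$, we claim that $Cm_j/u^2$ further bits suffice. If $u=1$, write down $w$.

Let $u\ge2$ and $t=u-1$. From round $\tau_{b+t}$ on, use $w$ itself. It is determined by the displayed address and the $t$-tail, which by (10) costs at most $3t^{-13}m_j$ bits.

The earlier rounds contribute the $t$-score of $w$. Since the true $t$-tail has rank above $n$, this is at most the $t$-score of the average $\bar z$ of the top $n$ candidates. By (11), and since $n\ge T^6$,

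$$\|\bar z\|_2^2\le m_j(1/n+3t^{-6})\le4t^{-6}m_j.$$

Hence $\|\bar z\|_1\le2t^{-3}m_j$, and also $\|\bar z\|_\infty\le1$. So $\bar z$ is a convex combination of vectors in $\{-1,0,1\}^{m_j}$ with at most $q=\min\{m_j,\lceil2t^{-3}m_j\rceil\}$ nonzero entries. One of these has $t$-score at least that of $w$, and we use it before round $\tau_{b+t}$. Naming it costs at most $q\log_2(2em_j/q)\le Cm_j/u^2$ bits. This proves the claim.

Each description defines a predictable sequence on all paths, if we output zero whenever its instructions cannot be followed. For a fixed predictable $g$ and $1\le s\le n$, Lemma 1 gives

$$\Pr\big[\langle\epsilon,g\rangle\ge\sqrt{2sy},\ \|g\|_2^2\le s\big]\le e^{-y}.$$

Take a union bound over words, delays, descriptions and $s$. Since $\ln n\le m_0$, we may use $y=Cm_0$ for exposed words and $y=C(m_0+m_j/u^2)$ for the others. ∎

It remains to show that few words have a small delay and escape exposure.

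**Lemma 5.** *Fix the signs, $\theta$ and an integer $U\ge1$. Let $r_b$ be the number of cells in block $b$ that have an unexposed word of delay at most $U$. Then $\sum_br_b^2\le CUT$.*

*Proof.* Fix $r\ge2$ and a residue class modulo $U$. Let $b_1<\dots<b_N$ be the blocks in this class with $r_b\ge r$, and suppose that $N\ge1$. Let $j_t^-$ and $j_t^+$ be the least and greatest scales counted in block $b_t$.

Since $b_{t+1}-b_t\ge U$, the cell $(b_{t+1},j_{t+1}^-)$ cannot lie in the cone of $(b_t,j_t^+)$. Therefore $j_t^+-j_{t+1}^-\le\log_2(b_{t+1}-b_t)$. By concavity of the logarithm,

$$N(r-1)\le\sum_t(j_t^+-j_t^-)\le K+\sum_{t<N}\log_2(b_{t+1}-b_t)\le K+N\log_2(T/N).$$

It follows that $N\le2K/(r-1)$ or $N\le T2^{-(r-1)/2}$. Summing over residue classes and over $r$, and using $T=K^2$,

$$\sum_br_b^2\le T+U\sum_{r=2}^K(2r-1)\Big(\frac{2K}{r-1}+T2^{-(r-1)/2}\Big)\le CUT.\qquad∎$$

*Proof of Theorem 4.* We have

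$$\sum_i\epsilon_if_\theta(x_i)=\sum_{b,j}\delta_j\big(2G(w^1_{b,j})+G(w^2_{b,j})\big).$$

On the event of Lemma 4, this is at most

$$C\sqrt{m_0}\sum_b\sqrt{n_b}\Big(1+\sum_{w\text{ unexposed in block }b}\frac1{u(w)}\Big).$$

Group the delays into the ranges $(U/2,U]$, for $U=1,2,4,\dots$. By Cauchy–Schwarz and Lemma 5, the last expression is at most

$$C\sqrt{m_0}\Big(\sqrt{nT}+\sum_U\frac{\sqrt{nUT}}U\Big)\le C\sqrt{m_0nT}.$$

The complementary event adds at most $1$ to the expectation. Hence $\mathfrak R_n(F)\le C\sqrt{m_0nT}$. This complexity is positive because $F$ contains two different functions. Comparison with Lemma 3 completes the proof. ∎

### 4.3 Consequences

**Corollary 2.** *In Theorems 2 and 3(b), the factor $J+1$ cannot be replaced by $o(\ln n)$, even for constant bounds $B$.*

*Proof.* Take the class above and the tree of Lemma 3. Given any priors, apply $\phi$ to their experts and use (4). This gives

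$$cK\sqrt{m_0nT}\le17\,\mathbf E\max_\theta\Gamma(f_\theta(x))+2.$$

The achievable constant $B=\mathfrak R_n(F)$ is at most $C\sqrt{m_0nT}$, which proves the claim for Theorem 2.

For Theorem 3(b), use the losses $(1-yf_\theta(x))/2$ on examples $(x,y)$ with $y=\pm1$. Their sequential Rademacher complexity is $\mathfrak R_n(F)/2$, because predictable signs can be absorbed into $\epsilon$. By sequential symmetrization [11], $\mathbf E\max_\theta[\pm D(\theta)]$ is at most twice this complexity under every law. So the same $B$ is valid. On the tree of Lemma 3, take $Z_i=(x_i,\epsilon_i)$ and $Z_i'=(x_i,-\epsilon_i)$. Then $\Delta_i^\theta=\epsilon_if_\theta(x_i)$, and the displayed inequality applies to the predictable experts $\epsilon_ig_i$. ∎

The contraction lemma of [11] loses a factor $\ln^{3/2}n$. In [4] the loss was removed under additional complexity assumptions on the class. We can now determine it in general.

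**Corollary 3.** *Let $C_n$ be the least constant such that $\mathfrak R_n(\phi\circ F)\le C_n\mathfrak R_n(F)$ for all bounded classes $F$ on countable sets and all $1$-Lipschitz $\phi:\mathbb R\to\mathbb R$. Then $C_n$ is of order $\ln n$.*

*Proof.* The lower bound is Theorem 4. For the upper bound, fix $f_0\in F$ and let $d=\sup_{f,x}|f(x)-f_0(x)|$. We may assume $d>0$. Replace each $f$ by $(f-f_0)/d$, and replace $\phi$ by

$$\phi_x(v)=\frac{\phi(f_0(x)+dv)-\phi(f_0(x))}{d}.$$

This divides both complexities by $d$. The new class contains zero and functions with supremum norm arbitrarily close to one. Its complexity is therefore at least $1/2$, which absorbs the additive constant in Corollary 1. ∎

*Remark 3.* The obstruction is not specific to $\Gamma$. Consider any functional that bounds $\mathfrak R_n$ from above and does not increase under $1$-Lipschitz maps. On the class of Theorem 4, it exceeds $\mathfrak R_n$ by a factor $c\ln n$. Sequential entropy integrals and majorizing measure integrals are of this kind, since covers and measures can be pushed forward by $\phi$. None of them characterizes sequential Rademacher complexity up to constants.

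## 5 Conclusion

For bounded losses, we have described the data dependent bounds that hold uniformly over a family of sequential predictors under arbitrary dependence. Up to a factor $\ln n$, each of them dominates a chained aggregation bound, and this factor is necessary. The domination is pointwise for sums with random signs and bounds that depend on the inputs. For general two-sided bounds on finite spaces, it holds in expectation on a paired sample. The priors need not be efficiently computable. Bounds that are valid only for independent data are not covered by the converse.
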